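# How Predictive Must Covariates Be? Finite Population Identification and Inference without Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite population average treatment effect when the only restriction on potential outcomes is a known lower bound $\lambda$ on their $R^2$ on covariates. We show that (1) the identified set is a closed-form interval when $\lambda$ is above a spectral measure of covariate imbalance, which is at least $1/2$, and is unbounded when $\lambda$ is below it, and (2) every known design has a second threshold, above which bounded confidence intervals with finite-sample coverage exist and below which they do not. For 95% coverage under uniform randomization with equal arms, this threshold is the joint leverage of at most four units. Finally, (3) under uniform randomization and a leverage condition, we construct finite-sample valid intervals and explicitly bound their limiting root-$N$ margin of error at populations without outliers. For a fixed number of covariates and all but countably many confidence levels, this bound is minimax among intervals centered at the regression-adjusted estimator.

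## 1 Introduction

Experiments in economics often measure outcomes, like earnings or profits, that have no credible upper bound. They also usually record covariates that are known to predict those outcomes. Can predictive covariates stand in for bounds? And if so, how predictive do they have to be?

These questions come from Kline and Masten (2026), henceforth KM. They obtain finite population identified sets by filling in the missing potential outcomes in every way the assumptions allow, and then use the design to calibrate those sets. They maintain known bounds on outcomes. To tighten their intervals, they add a *predictive covariates* assumption: the population $R^2$ of each potential outcome on the covariates is at least $\lambda$. They handle this assumption numerically, and list it among the ways to restrict the range of outcomes (their sections 5 and 7.2). We ask what it delivers by itself. It is not obvious that it delivers anything, since it is unaffected by shifting or rescaling outcomes.

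Our first contribution concerns identification of the average treatment effect (ATE). We find the threshold in $\lambda$ at which the identified set becomes bounded, and we solve for the set above it. The threshold is at least $1/2$ for every assignment. It depends on imbalance in the covariates' covariances to first order, but on imbalance in their means only to second order. Below it, KM's calibration also gives an unbounded interval.

Our second contribution shows that randomization changes the answer. For any design, we find the threshold at which bounded confidence intervals with finite-sample coverage begin to exist. For deterministic designs it equals the identification threshold. Under uniform randomization it can be of order $1/N$.

Our third contribution is the asymptotic cost of this finite-sample guarantee. Consider uniform randomization, a fixed number of covariates with vanishing leverages, and populations without outliers. For generic confidence levels, we find the minimax margin of error of valid intervals centered at the regression-adjusted estimator. When $\lambda$ equals the true $R^2$, it is the normal margin based on Neyman's variance bound. Otherwise it is determined by a few outliers that the assignment could have concealed.

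### 1.1 An Example

Consider eight units and one binary covariate.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $W_i$ | −1 | −1 | 1 | 1 | −1 | −1 | 1 | 1 |
| $Y_i(1)$ | 2 | 4 | 6 | 8 | ? | ? | ? | ? |
| $Y_i(0)$ | ? | ? | ? | ? | 0 | 2 | 4 | 6 |

The covariate is perfectly balanced and the $R^2$ in each arm is $0.8$. By theorem 1, the identified set for ATE is about $[0.17,3.83]$ when $\lambda=0.8$ and $[-3.48,7.48]$ when $\lambda=0.6$.

Now let $\lambda=0.45$, and add $(-m,-m,2m,2m)$ to the missing values of $Y(1)$. As $m$ grows, the $R^2$ tends to $9/19>0.45$, while ATE increases by $m/4$. So the identified set is unbounded.

This perturbation succeeds because it mimics the covariate on half of the population. A population must be fixed before treatment is assigned, however, and a random assignment is unlikely to conceal more than a few given units. A few units cannot mimic the covariate in a large population. With the same covariate, $N=200$ and equal arms, theorem 2 gives bounded 95% confidence intervals for every $\lambda>1/49$, and rules them out for every $\lambda<1/49$.

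### 1.2 Related Literature

KM is the closest paper, and the definition of the identified set and the $R^2$ assumption are theirs. Like KM, the recent nonasymptotic design-based intervals of Sandoval et al. (2026) and Freidling (2026) require known bounds on outcomes. In Lin (2013) and in the finite-sample analysis of Song (2025), covariates enter through the estimator. Cinelli and Hazlett (2020) use upper bounds on the $R^2$ of unobserved confounders. We are not aware of earlier work that uses a lower bound on $R^2$ as the sole restriction on outcomes.

Some restriction is needed, by the argument of Bahadur and Savage (1956). With independent sampling, a kurtosis bound is a scale-free restriction that suffices (Hickernell et al. 2013, Derumigny et al. 2025). In that setting, the preprint arXiv:2612.40279 ties the existence of bounded intervals to the chance that the sample misses part of the population. The same mechanism drives our theorem 2, whose negative half also follows Gleser and Hwang (1987) and Dufour (1997). Here it yields a threshold that can be computed from the covariates and the design. This also gives a reason to randomize that differs from the mean squared error comparisons in Kasy (2016) and Kallus (2018).

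We borrow several other tools. Theorem 1 projects a quadric, as in Dufour and Taamouti (2005). Our joint leverage is a version of a standard regression diagnostic (Cook and Weisberg 1982). Theorem 3 uses folded normal critical values as in Armstrong and Kolesár (2021), a preliminary test in the spirit of Berger and Boos (1994), and Pratt's (1961) formula for expected length.

## 2 Identification without Bounded Outcomes

### 2.1 Setup

A *population* is a pair $P=(Y(1),Y(0))$ of vectors in $\mathbb R^N$, and $\mathrm{ATE}(P)=N^{-1}\sum_i(Y_i(1)-Y_i(0))$. An assignment $X\in\{0,1\}^N$ creates arms $S_x=\{i:X_i=x\}$ with sizes $N_x$ and shares $\pi_x=N_x/N$. Both arms are always nonempty. We observe $X$, the outcomes $Y_i=Y_i(X_i)$, and an $N\times d$ covariate matrix $W$ with rows $W_i'$, where $d\ge1$.

Normalize the covariates so that $\mathbf 1'W=0$ and $W'W=NI$. Let
$$H=WW'/N,\qquad C=I-\mathbf 1\mathbf 1'/N,\qquad h_{\max}=\max_iH_{ii}.$$
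For nonconstant $y\in\mathbb R^N$, $R^2(y)=\|Hy\|^2/\|Cy\|^2$. All variances and covariances divide by the number of terms.

**Assumption A1 (Predictive covariates).** For a known $\lambda\in(0,1)$ and each $x\in\{0,1\}$, $\|HY(x)\|^2\ge\lambda\|CY(x)\|^2$.

A *completion* is a population that satisfies A1 and reproduces the data. The identified set $\Theta_I$ is the set of ATEs of completions.

For a proper subset $T$ of the units, define its *joint leverage*
$$h(T)=\max\{R^2(v):v\ne0,\ v_i=0\text{ for }i\notin T\},\qquad h(\emptyset)=0.$$
This measures how well a vector confined to $T$ can mimic the covariates.

### 2.2 The Identified Set for ATE

Within arm $x$, let $\overline Y_x$ and $V_x$ be the mean and variance of the outcome. Let $\overline W_x$ and $\Sigma_x$ be the mean and covariance matrix of the covariates, and let $\eta_x$ be their covariance with the outcome. Define
$$\lambda_I(X)=\max\{h(S_0),h(S_1)\},\qquad A_x=\pi_x\Sigma_x-(1-\lambda)I.$$

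**Theorem 1.** Suppose A1 holds.

1. If $\lambda>\lambda_I(X)$, then $A_0$ and $A_1$ are positive definite, and $\Theta_I$ is the closed interval with center $m_1-m_0$ and half-width $w_1+w_0$, where
$$m_x=\overline Y_x-\pi_x\overline W_x'A_x^{-1}\eta_x,\qquad
w_x=\sqrt{\big(\pi_x^2\eta_x'A_x^{-1}\eta_x-\pi_xV_x\big)\Big(\frac{\pi_{1-x}}{\pi_x}+\overline W_x'A_x^{-1}\overline W_x\Big)}.$$
2. If $\lambda<\lambda_I(X)$, then $\Theta_I$ contains every number of sufficiently large absolute value.

The center is a regression-adjusted difference in means. Its slopes $\pi_xA_x^{-1}\eta_x$ are ridge coefficients with a *negative* penalty, which vanishes as $\lambda\to1$.

### 2.3 Which Kind of Balance Matters

Let $\Delta=\overline W_1-\overline W_0$ and $\ell=h_{\max}+1/N$.

**Proposition 1.** For every assignment,
$$\lambda_I(X)=\frac12+\frac12\max_{\|\beta\|=1}\Big\{\pi_1\pi_0(\beta'\Delta)^2+\big|\beta'(\pi_1\Sigma_1-\pi_0\Sigma_0)\beta\big|\Big\}.\tag{1}$$
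Moreover, some assignment has $\lambda_I(X)\le(1/\sqrt2+\sqrt\ell)^2$.

A table of covariate means therefore does not reveal whether A1 has identifying power. If a covariate equals its population mean for every treated unit, its means are exactly balanced and yet $\lambda_I(X)=1$.

The second claim follows from the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava (2015). It shows that $1/2$ is nearly attainable whenever leverages are small, however many covariates there are.

### 2.4 Implications for Design-Based Sensitivity Analysis

**Assumption A2 (Uniform randomization).** $N_1$ is fixed, and $S_1$ is uniformly distributed over the sets of that size.

KM's function $\underline p(K)$ is the infimum, over completions, of the probability that a fresh assignment balances the means of both potential outcomes to within $K$. They report the identified set under $K(\alpha)$-approximate balance, where $K(\alpha)=\inf\{K:\underline p(K)\ge1-\alpha\}$ and $\alpha\in(0,1)$. With A1 in place of bounded outcomes, this procedure inherits the identification threshold.

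**Proposition 2.** Suppose A1 and A2 hold. If $\lambda>\lambda_I(X)$, then $K(\alpha)<\infty$. If $\lambda<\lambda_I(X)$, then $\underline p(K)=0$ for every $K$, so $K(\alpha)=\infty$.

KM's management application uses $\lambda\le0.4$. Its intervals are therefore finite only because its outcome is bounded.

## 3 What Randomization Adds

A *design* is a known distribution $\mathbb P$ over assignments that does not depend on potential outcomes. Call a confidence interval *valid* if it covers ATE with probability at least $1-\alpha$ for every population satisfying A1.

### 3.1 A Threshold for Every Design

Call a set of units $T$ *concealable* if $\mathbb P(T\subseteq S_x)>\alpha$ for some $x$. Define
$$\lambda_\alpha=\max\{h(T):T\text{ is concealable}\}.$$

**Theorem 2.** Fix any design and any $\alpha\in(0,1)$.

1. If $\lambda>\lambda_\alpha$, the following bounded interval is valid:
$$\overline Y_1-\overline Y_0\ \pm\ \frac{\max_i|Y_i|}{(\sqrt\lambda-\sqrt{\lambda_\alpha})\sqrt{\pi_1\pi_0}}.$$
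2. If $\lambda<\lambda_\alpha$, every valid interval is unbounded with positive probability, at every population satisfying A1.

**Corollary 1.**

1. A design that always selects $X$ has $\lambda_\alpha=\lambda_I(X)\ge1/2$.
2. If $\alpha<1/2$, every design has $\lambda_\alpha\ge Nh_{\max}/(N-1)\ge d/(N-1)$.
3. Under A2, let $n=\min\{N_0,N_1\}$, and let $k_\alpha$ be the largest $k$ with $\binom{N-k}{n}/\binom Nn>\alpha$. Then
$$\lambda_\alpha=\max_{|T|=k_\alpha}h(T)\le\frac{N}{N-k_\alpha}\,k_\alpha h_{\max}.$$

The value $d/(N-1)$ is the $R^2$ at which adjusted $R^2$ equals zero. With equal arms, $k_\alpha<\log_2(1/\alpha)$, so $k_{0.05}\le4$. At 95% confidence, uniform randomization thus lowers the required $R^2$ from at least $1/2$ to at most about $4h_{\max}$, and no design lowers it below $h_{\max}$.

### 3.2 A Closed-Form Root-$N$ Interval

The interval in theorem 2 establishes existence but does not shrink with $N$. The next one does. It uses the fact that A1 bounds the standard deviation of an outcome by a multiple of its covariance with $W$, which is linear in the outcome and can be estimated. Let
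$$L_N=\sum_{j=1}^N\frac1j,\qquad t=\sqrt{\frac{N-1}{N-L_N}\cdot\frac{\log(4/\alpha)}2},\qquad
\kappa_x=\sqrt\lambda-\frac{t\sqrt{h_{\max}}}{\pi_x}-\|\overline W_x\|\sqrt{\frac{\pi_{1-x}}{\pi_x}}.$$

**Proposition 3.** Under A2, the interval
$$\overline Y_1-\overline Y_0\ \pm\ \frac t{\sqrt N}\left(\frac{\|\eta_1\|}{\pi_1\kappa_1}+\frac{\|\eta_0\|}{\pi_0\kappa_0}\right)$$
is valid, where we take it to be $\mathbb R$ unless both $\kappa_x$ are positive.

With equal arms, fixed $d$ and $h_{\max}\to0$, we have $\kappa_x\to\sqrt\lambda$ in probability. So any fixed $\lambda>0$ gives root-$N$ intervals when the population variances stay bounded.

## 4 The Smallest Margin of Error

We now ask how short a valid interval can be in a large experiment. Coverage is still required at every $N$ and at every population satisfying A1. Only length is evaluated asymptotically.

### 4.1 Setup

Let $Z$ be a matrix of covariates used for regression adjustment, normalized like $W$. Define
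$$\widehat\tau=\widehat\mu_1-\widehat\mu_0,\qquad\widehat\mu_x=\overline Y_x-\overline Z_x'\widehat g_x,$$
where $\widehat g_x$ is the covariance of $Z_i$ and $Y_i$ in arm $x$. Taking $Z$ empty gives the difference in means. Taking $Z=W$ gives Lin's (2013) estimator, with the population covariance matrix of $W$ in place of its within-arm versions.

**Assumption A3 (Large experiments).** As $N\to\infty$, $\pi_x\to\rho_x\in(0,1)$. The number of columns of $Z$ is fixed and $\max_i\|Z_i\|=o(\sqrt N)$. For some $\gamma\in[0,\lambda)$,
$$\max_{i,j}|H_{ij}-\gamma\,\mathbb 1(i=j)|\to0.$$

For $\gamma=0$ the last condition says that $h_{\max}\to0$. It also holds in probability for independent Gaussian covariates with $d/N\to\gamma$, since their quadratic forms $u'Hu$ are scaled beta variables that concentrate exponentially. Under A2 and A3, corollary 1 gives $\lambda_\alpha\to\gamma$ when $\alpha<1/2$.

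Let $e(x)$ be the residual from the population regression of $Y(x)$ on $(\mathbf 1,Z)$.

**Definition 1.** A sequence of populations satisfying A1 is *regular* if, for each $x$, $\|CY(x)\|_\infty+\|HY(x)\|_\infty=o(N^{1/3})$ and the following finite limits exist:
$$\operatorname{var}Y(x)\to\sigma_x^2>0,\qquad R^2(Y(x))\to r_x,\qquad\operatorname{var}e(x)\to s_x^2,\qquad
\pi_1\pi_0\operatorname{var}\!\Big(\frac{e(1)}{\pi_1}+\frac{e(0)}{\pi_0}\Big)\to\omega^2.$$

Along a regular sequence, $\sqrt N(\widehat\tau-\mathrm{ATE})$ converges in distribution to $\omega\zeta$, where $\zeta$ is standard normal. The value of $\omega$ depends on the unobserved correlation between $e(1)$ and $e(0)$. It lies between Neyman's (1923) bounds
$$\omega_\pm=\sqrt{\rho_1\rho_0}\,\Big|\frac{s_1}{\rho_1}\pm\frac{s_0}{\rho_0}\Big|.$$

### 4.2 Concealed Outliers and the Critical Value

For pairs $k=(k_1,k_0)$ of nonnegative integers, let
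$$b_x=\sigma_x\sqrt{\frac{r_x-\lambda}{\lambda-\gamma}},\qquad B_k=b_1\sqrt{k_1}+b_0\sqrt{k_0},\qquad p_k=\rho_0^{k_1}\rho_1^{k_0}.$$
Outliers can add $b_x^2$ to the variance of $Y(x)$ before its $R^2$ falls to $\lambda$. Spreading this amount over $k_x$ units for each $x$ moves ATE by $B_k/\sqrt N$. The assignment conceals all of these outliers with limiting probability $p_k$. Define
$$c(\omega)=\min\big\{c\ge0:\ p_k\Pr(|\omega\zeta+B_k|>c)\le\alpha\text{ for all }k\big\},\qquad
c^*=\sup_{\omega_-\le\omega\le\omega_+}c(\omega).$$
Only the finitely many pairs with $p_k>\alpha$ matter.

**Theorem 3.** Suppose A2 and A3 hold, and $\alpha\ne p_k$ for all $k$.

1. There is a statistic $M_N$ such that $\widehat\tau\pm M_N/\sqrt N$ is valid for every $N$, and $M_N\le c^*+o_p(1)$ along every regular sequence.
2. Suppose any intervals $\widehat\tau\pm M_N/\sqrt N$ are valid, and $M_N\le c+o_p(1)$ along a regular sequence. Then $c\ge c(\omega)$. If $Z=W$ and this bound on $M_N$ holds along every regular sequence with the same $(\sigma_0,\sigma_1,r_0,r_1)$, then $c\ge c^*$.
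3. Any valid intervals, however they are centered, satisfy
$$\liminf_{N\to\infty}\sqrt N\,\mathbb E(\text{length})\ge2\max_kB_k(1-\alpha/p_k)$$
along every regular sequence.

### 4.3 Discussion

If $r_0=r_1=\lambda$, then $c^*=z_{1-\alpha/2}\,\omega_+$, where $z_{1-\alpha/2}$ is the normal quantile. Finite-sample validity with unbounded outcomes then costs nothing to first order.

Understating $R^2$ can also be inexpensive. Take equal arms, $Z=W$, $\sigma_0=\sigma_1$, $r_0=r_1=0.5$, $\lambda=0.25$ and $\alpha=0.05$. The binding pair is $k=(1,1)$, which gives $c^*\approx(\sqrt2+0.842)\,\omega_+$. So the critical value rises from $1.96$ to about $2.26$.

With proportionally many covariates, the lower bound in part 3 diverges as $\lambda$ falls to $\gamma$, for $\alpha<1/2$. This agrees with the threshold in theorem 2. Parts 1 and 2 still match in this regime if treatment effects are constant and $c(\omega_+)\ge B_k$ whenever $p_k>\alpha$. In that case $\omega=\omega_+$ and $c^*=c(\omega_+)$, because $\Pr(|\omega\zeta+B|>c)$ is nondecreasing in $\omega$ when $c\ge B\ge0$.

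The interval in part 1 is a benchmark. It is defined by an optimization for which we give no algorithm, and it can be uninformative when an outlier is actually observed. The interval in proposition 3 is wider in the limit but immediate to compute.

## 5 Conclusion

A lower bound on $R^2$ can replace bounds on outcomes, but identification and inference place very different demands on it. A bounded identified set requires the covariates to explain at least half of the variance. A bounded confidence interval under uniform randomization requires only that $\lambda$ exceed the joint leverage of any group of units that the design could conceal. We have not treated values of $\lambda$ exactly at either threshold, and our exact optimality result is for intervals centered at $\widehat\tau$.

## A Proofs of Main Results

Write $\overline y_S$ and $\operatorname{var}_S(y)$ for the mean and variance of $y$ over $S$. We repeatedly use the decomposition
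$$\operatorname{var}(y)=\pi_x\operatorname{var}_{S_x}(y)+\pi_{1-x}\operatorname{var}_{S_{1-x}}(y)+\frac{\pi_x}{\pi_{1-x}}(\overline y_{S_x}-\overline y)^2.\tag{2}$$

### Proof of theorem 1

**Part 1.** By lemma 1, $\lambda>\lambda_I(X)$ if and only if both $A_x$ are positive definite. For any $y$,
$$\min_\beta\big\{\operatorname{var}(y-W\beta)-(1-\lambda)\|\beta\|^2\big\}=\operatorname{var}(y)-\frac{\|Hy\|^2}{\lambda N}.$$
So $y$ satisfies the inequality in A1 if and only if $\operatorname{var}(y-W\beta)\le(1-\lambda)\|\beta\|^2$ for some $\beta$.

Fix $x$, $\beta$ and $\mu$. Consider vectors $y$ with mean $\mu$ that agree with the data on $S_x$. By (2), $\operatorname{var}(y-W\beta)$ is smallest when $y-W\beta$ is constant on $S_{1-x}$. It then equals
$$\pi_x(V_x-2\beta'\eta_x+\beta'\Sigma_x\beta)+\frac{\pi_x}{\pi_{1-x}}u^2,\qquad u=\overline Y_x-\overline W_x'\beta-\mu.$$
Let $\beta_x=\pi_xA_x^{-1}\eta_x$. Completing the square shows that the feasible means are the numbers $\mu=m_x-\overline W_x'(\beta-\beta_x)-u$ with
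$$(\beta-\beta_x)'A_x(\beta-\beta_x)+\frac{\pi_x}{\pi_{1-x}}u^2\le\pi_x^2\eta_x'A_x^{-1}\eta_x-\pi_xV_x.$$
This ellipsoid is nonempty since A1 holds. By Cauchy–Schwarz, its image is $[m_x-w_x,m_x+w_x]$. The result follows because A1 restricts the two potential outcomes separately.

**Part 2.** Choose $x$ with $h(S_{1-x})>\lambda$, and apply lemma 2 with $T=S_{1-x}$. Replacing $Y(x)$ by $Y(x)+mv$ gives a completion for all large $|m|$. It changes the mean of $Y(x)$ by $m\overline v$, where $\overline v\neq0$. ∎

### Proof of proposition 1

By lemma 1, $\lambda_I(X)=1-\min_{\|\beta\|=1}\min_x\pi_x\beta'\Sigma_x\beta$. Equation (1) follows from $\pi_1\Sigma_1+\pi_0\Sigma_0=I-\pi_1\pi_0\Delta\Delta'$ and $\min\{p,q\}=(p+q-|p-q|)/2$.

Corollary 1.5 of Marcus et al. (2015), applied with two parts, states the following. If $\sum_iu_iu_i'=I$ and $\|u_i\|^2\le\ell$ for all $i$, then the indices can be partitioned into $S_0$ and $S_1$ so that, for both $x$,
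$$\Big\|\sum_{i\in S_x}u_iu_i'\Big\|\le\theta:=(1/\sqrt2+\sqrt\ell)^2.$$
Apply this to $u_i=(1,W_i')'/\sqrt N$. There is nothing to prove if $\theta\ge1$. Otherwise both parts are nonempty and each sum is at least $(1-\theta)I$. Hence
$$\pi_x\beta'\Sigma_x\beta=\min_{a\in\mathbb R}\frac1N\sum_{i\in S_x}(a+W_i'\beta)^2\ge(1-\theta)\|\beta\|^2,$$
which gives $\lambda_I(X)\le\theta$. ∎

### Proof of proposition 2

If $\lambda>\lambda_I(X)$, the form $v'(\lambda C-H)v$ is positive definite on vectors supported on either arm. So the set of completions is bounded, and $\underline p(K)=1$ for large $K$.

If $\lambda<\lambda_I(X)$, use the completions from part 2 of the proof of theorem 1. The difference in means of $v$ is nonzero under each of the finitely many assignments. So for any $K$ and large enough $m$, no assignment balances $Y(x)+mv$ to within $K$. ∎

### Proof of theorem 2

**Part 1.** Let $y=Y(x)$ be the potential outcome with the larger standard deviation, $\sigma$. By (2),
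$$|\overline Y_1-\overline Y_0-\mathrm{ATE}|\le\sigma\big(\sqrt{\pi_0/\pi_1}+\sqrt{\pi_1/\pi_0}\big)=\sigma/\sqrt{\pi_1\pi_0}.$$
Let $\delta=\sqrt\lambda-\sqrt{\lambda_\alpha}$. It suffices to show that $\max_i|Y_i|\ge\delta\sigma$ with probability at least $1-\alpha$. We may assume $\sigma>0$.

Let $T=\{i:|y_i|\ge\delta\sigma\}$, and suppose $T$ is concealable. Let $u$ be the orthogonal projection of $Cy$ onto $\{Cv:v\text{ supported on }T\}$. Comparing with $v=y\mathbb 1_T$ gives
$$\|Cy-u\|\le\|y\mathbb 1_{T^c}\|<\delta\sigma\sqrt N=\delta\|Cy\|.$$
Also $\|Hu\|\le\sqrt{\lambda_\alpha}\|u\|\le\sqrt{\lambda_\alpha}\|Cy\|$. Thus $\|Hy\|\le\|Hu\|+\|Cy-u\|<\sqrt\lambda\|Cy\|$, contradicting A1. So $T$ is not concealable, and it meets $S_x$ with probability at least $1-\alpha$.

**Part 2.** Choose $T$ and $x$ such that $h(T)>\lambda$ and the event $E=\{T\subseteq S_{1-x}\}$ has probability above $\alpha$. Take $v$ from lemma 2. Given any population $P$ satisfying A1, let $P_m$ replace $Y(x)$ by $Y(x)+mv$. For large $m$, $P_m$ satisfies A1, and on $E$ it generates the same data as $P$.

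A valid interval computed under $P$ therefore contains $\mathrm{ATE}(P_m)$ with probability at least $\mathbb P(E)-\alpha>0$. The interval has finitely many realizations under $P$, and for large $m$ none of the bounded ones contains $\mathrm{ATE}(P_m)$. ∎

### Proof of corollary 1

The function $h$ is monotone under inclusion. In part 1, the concealable sets are the subsets of the two arms.

In part 2, every singleton is concealable. Moreover $h(\{i\})=NH_{ii}/(N-1)$ and $\sum_iH_{ii}=d$.

In part 3, the concealable sets are those of size at most $k_\alpha$. If $v$ is supported on $k$ units, then $\|Hv\|^2\le kh_{\max}\|v\|^2$ and $\|Cv\|^2\ge(1-k/N)\|v\|^2$. ∎

### Proof of proposition 3

Barber (2024, theorem 4 in the arXiv version) shows that for exchangeable $\xi_1,\dots,\xi_N\in[-1,1]$ and fixed $f\in\mathbb R^N$,
$$\mathbb E\exp\Big\{\sum_if_i(\xi_i-\overline\xi)\Big\}\le\exp\Big\{\frac{N-1}{N-L_N}\cdot\frac{\|f\|^2}2\Big\}.$$
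Taking $\xi_i=2X_i-1$ and using the Chernoff bound gives
$$\mathbb P\Big(\sum_if_i(X_i-\pi_1)>t\|f\|\Big)\le\alpha/4.\tag{3}$$

Fix $x$ and let $y=CY(x)$, with standard deviation $\nu_x$. Suppose $\nu_x>0$. By A1, $\beta=W'y/N$ satisfies $\|\beta\|\ge\sqrt\lambda\,\nu_x$. Let $u=\beta/\|\beta\|$ and $f_i=(W_i'u)y_i$, so that $\|f\|\le N\sqrt{h_{\max}}\,\nu_x$. Then
$$\|\eta_x\|\ge u'\eta_x=\|\beta\|+\frac1{N_x}\sum_if_i\big(\mathbb 1(X_i=x)-\pi_x\big)-(u'\overline W_x)\,\overline y_{S_x}.$$
Bound the middle term by (3) and the last by (2). This gives $\|\eta_x\|\ge\kappa_x\nu_x$ with probability at least $1-\alpha/4$. The same inequality is trivial if $\nu_x=0$.

Next,
$$\overline Y_1-\overline Y_0-\mathrm{ATE}=\frac1N\sum_i(X_i-\pi_1)\Big(\frac{CY(1)}{\pi_1}+\frac{CY(0)}{\pi_0}\Big)_i.$$
By (3), its absolute value is at most $t(\nu_1/\pi_1+\nu_0/\pi_0)/\sqrt N$ with probability at least $1-\alpha/2$. A union bound completes the proof. ∎

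### Proof of theorem 3, part 1

**1. Construction and validity.** Let $y$ have standard deviation $\sigma>0$. Call $i$ an *outlier* of $y$ if $|(Cy)_i|>N^{1/3}\sigma$. Write $Cy=a+v$, where $v$ is supported on the outliers and $a$ on the other units. Let $H^\circ$ be $H$ with its diagonal set to zero. For an arm $S$ with share $\pi$, define $\widehat a_i=\pi^{-1}\mathbb 1(i\in S)(a_i-\overline a_S)$ and
$$D(y,S)=\frac{\big|\pi\|\widehat a\|^2-\|a\|^2\big|}{N\sigma^2}+\frac{|\widehat a'H^\circ\widehat a-a'H^\circ a|}{N\sigma^2}+\frac{\|H(\widehat a-a)\|_\infty}{\sqrt N\sigma}+\frac{\|Z'(\widehat a-a)\|}{N\sigma}.\tag{4}$$
A constant $y$ has no outliers and $D=0$.

For a population $P$, let $E(P)$ be the set of assignments under which no outlier of $Y(x)$ lies in $S_x$, for either $x$. Define
$$G(P,X)=\begin{cases}-1&\text{if }X\notin E(P),\\ \infty&\text{if }X\in E(P)\text{ and }\max_xD(Y(x),S_x)>1/\log N,\\ \sqrt N\,|\widehat\tau-\mathrm{ATE}(P)|&\text{otherwise,}\end{cases}$$
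where $\widehat\tau$ is computed from the data that $P$ and $X$ generate. Let $q(P)$ be the smallest $q\in[-1,\infty]$ with $\mathbb P(G(P,\cdot)>q)\le\alpha$.

Given the data, *retain* a completion $\widetilde P$ if $G(\widetilde P,X)\le q(\widetilde P)$. Let $M_N$ be the supremum of $\sqrt N|\widehat\tau-\mathrm{ATE}(\widetilde P)|$ over retained completions, or zero if there are none. The true population is retained with probability at least $1-\alpha$, so the interval is valid.

Now fix a regular sequence and a number $c>c^*$. For large $N$ the true population has no outliers. By lemma 3, with probability tending to one,
$$\max_xD(Y(x),S_x)\le1/\log N.\tag{5}$$
Suppose $\mathbb P(M_N>c)\not\to0$. Then, along a subsequence, there are assignments $X$ satisfying (5) and retained completions $\widetilde P$ such that
$$\sqrt N\,|\widehat\tau-\mathrm{ATE}(\widetilde P)|>c.\tag{6}$$
We derive a contradiction, passing to further subsequences as needed. Tildes mark quantities computed from $\widetilde P$, and we omit $x$ when working with one arm.

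**2. The outliers of $\widetilde P$ are unobserved and few.** The observed variance in arm $x$ is $V_x=\pi_x\|\widehat a\|^2/N$, which tends to $\sigma_x^2$ by (5). By (2), $\widetilde\sigma$ is therefore bounded away from zero, and the mean of $\widetilde Y(x)$ is within $O(\widetilde\sigma)$ of $\overline Y_x$. Regularity gives $\max_{i\in S_x}|Y_i-\overline Y_x|=o(N^{1/3})$. So for large $N$, no unit in $S_x$ is an outlier of $\widetilde Y(x)$. That is, $X\in E(\widetilde P)$.

Since $\widetilde P$ is retained, $q(\widetilde P)\ge0$, which implies $\mathbb P(E(\widetilde P))>\alpha$. If $\widetilde Y(x)$ has $k_x$ outliers, this probability is at most $\pi_{1-x}^{k_x}$. So the $k_x$ are bounded, and we may take them to be constant. The two sets of outliers are disjoint because $E(\widetilde P)$ is nonempty. Hence $\mathbb P(E(\widetilde P))\to p_k\ge\alpha$, and so $p_k>\alpha$.

By lemma 3, $q(\widetilde P)<\infty$ for large $N$. Thus $\widetilde P$ also satisfies (5), and $G(\widetilde P,X)$ equals the left side of (6).

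**3. The size of the outliers.** Neither population has an observed outlier. So at the realized assignment they have the same vector $\widehat a$, with entries $\pi_x^{-1}\mathbb 1(i\in S_x)(Y_i-\overline Y_x)$. Apply (5) to both populations, and use $\max_i|H_{ii}-\gamma|\to0$. This gives
$$\frac{\|\widetilde a\|^2}N=\sigma_x^2+o(\widetilde\sigma^2),\quad
\frac{\widetilde a'H\widetilde a}N=r_x\sigma_x^2+o(\widetilde\sigma^2),\quad
\|H\widetilde a\|_\infty=o(\sqrt N\widetilde\sigma),\quad
\frac{\|Z'(\widetilde a-a)\|}N=o(\widetilde\sigma).\tag{7}$$
Since $\widetilde v$ has boundedly many nonzero entries, (7) and A3 give
$$\widetilde v'H\widetilde a=o(N\widetilde\sigma^2),\qquad\widetilde v'H\widetilde v=\gamma\|\widetilde v\|^2+o(N\widetilde\sigma^2).$$
A1 states that $(\widetilde a+\widetilde v)'H(\widetilde a+\widetilde v)\ge\lambda(\|\widetilde a\|^2+\|\widetilde v\|^2)$. Therefore
$$(\lambda-\gamma)\|\widetilde v\|^2/N\le(r_x-\lambda)\sigma_x^2+o(\widetilde\sigma^2).$$
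Because $N\widetilde\sigma^2=\|\widetilde a\|^2+\|\widetilde v\|^2$, it follows that $\widetilde\sigma$ is bounded and $\|\widetilde v\|^2/N\le b_x^2+o(1)$.

Let $\delta_x$ be the mean of $\widetilde a$. It equals minus the mean of $\widetilde v$, so $\sqrt N|\delta_x|\le b_x\sqrt{k_x}+o(1)$ by Cauchy–Schwarz. We may thus assume that $\sqrt N(\delta_1-\delta_0)\to B$, where $|B|\le B_k$.

**4. The design distribution under $\widetilde P$.** For each arm let $\widetilde g_x=Z'\widetilde a/N$ and $\widetilde e(x)=C\widetilde a-Z\widetilde g_x$. By (7), $\operatorname{var}\widetilde e(x)\to s_x^2$. The vector $f=\widetilde e(1)/\pi_1+\widetilde e(0)/\pi_0$ has mean zero and $\|f\|_\infty=o(\sqrt N)$. By the triangle inequality, we may assume that $\pi_1\pi_0\operatorname{var}(f)\to\widetilde\omega^2$ with $\widetilde\omega\in[\omega_-,\omega_+]$.

Draw a fresh assignment $X^{\rm new}$ and compute all statistics from $\widetilde P$ and $X^{\rm new}$. On $E(\widetilde P)$,
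$$\sqrt N\big(\widehat\tau-\mathrm{ATE}(\widetilde P)\big)=\sqrt N(\delta_1-\delta_0)+\frac1{\sqrt N}\sum_iX_i^{\rm new}f_i-\sqrt N\,\overline Z_1'(\widehat g_1-\widetilde g_1)+\sqrt N\,\overline Z_0'(\widehat g_0-\widetilde g_0).\tag{8}$$
The last two terms are $o_p(1)$, by $\sqrt N\,\overline Z_x=O_p(1)$ and lemma 3. Conditioning on $E(\widetilde P)$ fixes the treatments of boundedly many units, whose contribution to the second term is $o(1)$. The other units remain uniformly randomized.

We now use Hájek's central limit theorem (Li and Ding 2017, theorem 1). The standardized mean of a simple random sample of $n$ out of $N$ values $f_i$ is asymptotically standard normal if
$$\frac{\max_i(f_i-\overline f)^2}{\min\{n,N-n\}\operatorname{var}(f)}\to0.$$
This applies when $\widetilde\omega>0$, and Chebyshev's inequality applies when $\widetilde\omega=0$. So, conditionally on $E(\widetilde P)$, (8) converges in distribution to $\widetilde\omega\zeta+B$. Together with lemma 3, this gives
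$$\limsup_N\mathbb P\big(G(\widetilde P,X^{\rm new})>c\big)\le p_k\Pr(|\widetilde\omega\zeta+B|\ge c)\le p_k\Pr(|\widetilde\omega\zeta+B_k|\ge c).$$
The right side is strictly below $\alpha$. If $\widetilde\omega>0$, this is because $c>c(\widetilde\omega)$. If $\widetilde\omega=0$, it is because $p_k>\alpha$ forces $B_k\le c(0)<c$.

Hence $q(\widetilde P)\le c$ for large $N$. By (6), $\widetilde P$ is then not retained, a contradiction. ∎

### Proof of theorem 3, parts 2 and 3

**1. Values that every valid interval must often contain.** Fix a regular sequence $P$, a pair $k$, and $\theta\in(-1,1)$. Let $T_1$ and $T_0$ be disjoint sets of sizes $k_1$ and $k_0$. Add $\theta b_1\sqrt{N/k_1}$ to $Y_i(1)$ for $i\in T_1$, and subtract $\theta b_0\sqrt{N/k_0}$ from $Y_i(0)$ for $i\in T_0$. This increases ATE by $\theta B_k/\sqrt N$.

If $k_x=0$ or $b_x=0$, then $Y(x)$ is unchanged. Otherwise, by regularity and A3, the modified vector $y$ satisfies
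$$\frac{y'(H-\lambda C)y}N\to(r_x-\lambda)\sigma_x^2-(\lambda-\gamma)\theta^2b_x^2=(1-\theta^2)(r_x-\lambda)\sigma_x^2>0,$$
uniformly over $T_x$. So for large $N$, every modified population satisfies A1.

Let $\mathrm{CI}$ be a valid interval computed under $P$. The modified population generates the same data whenever $T_1\subseteq S_0$ and $T_0\subseteq S_1$. Hence
$$\mathbb P\big(\mathrm{ATE}(P)+\theta B_k/\sqrt N\notin\mathrm{CI},\ T_1\subseteq S_0,\ T_0\subseteq S_1\big)\le\alpha.$$
Average this over all pairs $(T_1,T_0)$. The fraction of pairs with $T_1\subseteq S_0$ and $T_0\subseteq S_1$ is the same for every assignment, and it tends to $p_k$. Therefore
$$\limsup_N\mathbb P\big(\mathrm{ATE}(P)+\theta B_k/\sqrt N\notin\mathrm{CI}\big)\le\alpha/p_k.\tag{9}$$
Integrating the complementary probability over $\theta\in(-1,1)$ and applying Fatou's lemma proves part 3.

**2. Centered intervals.** Equation (8), applied to $P$ itself, shows that $\sqrt N(\widehat\tau-\mathrm{ATE}(P))$ converges in distribution to $\omega\zeta$. If $M_N\le c+o_p(1)$, then (9) and the portmanteau theorem give
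$$p_k\Pr(|\omega\zeta-\theta B_k|>c+\varepsilon)\le\alpha\qquad\text{for every }\varepsilon>0.$$
Letting $\theta\uparrow1$ and $\varepsilon\downarrow0$, for each $k$, gives $c\ge c(\omega)$.

**3. Every $\omega$ occurs when $Z=W$.** For large $N$ there are vectors $f$ and $g$ with bounded entries and variance one that are orthogonal to each other and to $(\mathbf 1,W)$. To see this, take two independent vectors of random signs. Their regression coefficients on $(\mathbf 1,W)$ are $O_p(N^{-1/2})$, so by A3 residualizing changes their entries by $o_p(1)$, uniformly. Their inner product is $o_p(N)$, so the same is true of orthogonalizing and rescaling.

Replace $e(1)$ by $\operatorname{sd}(e(1))\,f$, and replace $e(0)$ by $\operatorname{sd}(e(0))\,(f\cos\phi+g\sin\phi)$. The new sequence is regular and has the same variances and $R^2$ values. As $\phi$ ranges over $[0,\pi]$, its $\omega$ ranges over $[\omega_-,\omega_+]$. Step 2 now gives $c\ge c^*$. ∎

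## B Lemmas

**Lemma 1.** $h(S_{1-x})=1-\pi_x\min_{\|\beta\|=1}\beta'\Sigma_x\beta$.

*Proof.* The vectors $Cv$ with $v$ supported on $S_{1-x}$ form the space $\mathcal L$ of mean-zero vectors that are constant on $S_x$. So $h(S_{1-x})$ is the squared cosine of the smallest angle between $\mathcal L$ and the column space of $W$. Projecting $W\beta$ onto $\mathcal L$ replaces its entries on $S_x$ by their mean. Its squared distance from $\mathcal L$ is therefore $N_x\beta'\Sigma_x\beta$, while $\|W\beta\|^2=N\|\beta\|^2$. Minimizing the ratio gives the squared sine of that angle. ∎

**Lemma 2.** Suppose $h(T)>\lambda$. There is a vector $v$ supported on $T$ whose mean is nonzero, whose difference in means is nonzero under every assignment, and such that, for every $y$, $y+mv$ satisfies the inequality in A1 for all large $|m|$.

*Proof.* Among vectors supported on $T$, those with $v'(H-\lambda C)v>0$ form a nonempty open set. The mean and the finitely many differences in means are nonzero linear functionals on this subspace, so their kernels do not cover that set. Choose $v$ in the set and outside the kernels. Then $(y+mv)'(H-\lambda C)(y+mv)$ is a quadratic in $m$ with positive leading coefficient. ∎

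**Lemma 3.** Under A2 and A3, for each $x$, $\sup_{y\in\mathbb R^N}\mathbb P\big(D(y,S_x)>1/\log N\big)\to0$.

*Proof.* Normalize $\sigma=1$ and write $S=S_x$ and $\pi=\pi_x$. All bounds below are uniform in $y$. We have $\|a\|^2\le N$ and $\|a\|_\infty\le N^{1/3}$. There are at most $N^{1/3}$ outliers, so $|\overline a|=|\overline v|\le N^{-1/3}$. Since $\overline a_S$ has variance $O(1/N)$, $\overline a_S=O_p(N^{-1/3})$.

Generate $S$ as the indices of the $N_x$ smallest of $N$ independent uniform variables $U_i$, and let $S^*=\{i:U_i\le\pi\}$. Then $\mathbb E|S\triangle S^*|\le\sqrt N$. By symmetry, each unit lies in $S\triangle S^*$ with probability at most $N^{-1/2}$. So the vector with entries $a_i^*=\pi^{-1}\mathbb 1(i\in S^*)a_i$ satisfies $\|\widehat a-a^*\|=O_p(N^{1/4})$.

Both $\widehat a$ and $a^*$ have norm $O(\sqrt N)$. Also $\|H\|\le1$, $\|H^\circ\|\le1$ and $\|Z\|\le\sqrt N$. Hence replacing $\widehat a$ by $a^*$ in (4) changes $D$ by $O_p(N^{-1/4})$.

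Write $a_i^*=a_i(1+\xi_i)$, where the $\xi_i$ are independent, bounded and have mean zero. Using $\sum_jH_{ij}^2=H_{ii}\le1$, the four numerators in (4) satisfy:

1. $\pi\|a^*\|^2-\|a\|^2=\sum_ia_i^2\xi_i$, which has second moment $O(\sum_ia_i^4)=O(N^{5/3})$.
2. $a^{*\prime}H^\circ a^*-a'H^\circ a=2\sum_ia_i(H^\circ a)_i\xi_i+\sum_{i\ne j}H_{ij}a_ia_j\xi_i\xi_j$, which has second moment $O(\|a\|_\infty^2\|a\|^2)=O(N^{5/3})$.
3. $\mathbb E\|H(a^*-a)\|_\infty^4\le\sum_i\mathbb E\big(\sum_jH_{ij}a_j\xi_j\big)^4=O\big(\sum_i(\sum_jH_{ij}^2a_j^2)^2\big)=O(N^{5/3})$.
4. $\mathbb E\|Z'(a^*-a)\|^2=O(\sum_i\|Z_i\|^2a_i^2)=O(N^{5/3})$.

By Markov's inequality, $D=O_p(N^{-1/12})$ uniformly in $y$. ∎
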